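# The Exact Order of the Relaxation Gap for Restless Bandits with Imperfect Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player faces $N$ independent hidden Markov chains, may observe $M$ of them in each slot, and earns an observed reward in $[0,1]$ from each observation. Index algorithms for this problem rest on Whittle's relaxation, which decouples the chains. We determine how far the relaxation can be from the optimal average reward, uniformly over transition and observation probabilities. For every fixed number $K\ge160$ of hidden states, large $M$, and $N$ at least a fixed power of $M$, the worst gap has order $\min\{M,\sqrt{M\ln N}\}$. Decoupling is therefore uniformly asymptotically exact if and only if $\ln N=o(M)$. The upper bound holds for every $K$, needs neither indexability nor a bound on mixing times, and is attained in polynomial time for fixed $K$. When $N$ is exponential in $M$, the relaxation can promise almost $M$ while every policy earns almost nothing. We also construct systems in which the Whittle index policy earns almost nothing although almost $M$ is attainable. The dependence on $N$ disappears under perfect observations, and for positively correlated two-state arms with arbitrary observation errors.

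## 1 Introduction

A multi-armed bandit asks how limited attention should be divided among independent random processes, called arms. When unattended arms are frozen, the index rule of Gittins (1979) is optimal. When they keep moving, the bandit is *restless*, and the general problem is PSPACE-hard (Papadimitriou and Tsitsiklis, 1999). Whittle (1988) proposed to require the limit of $M$ active arms only on average. The relaxed problem splits into single-arm problems, which supply both an upper bound and an index policy. Work on partially observed arms has largely followed this route, from perfectly sensed two-state channels (Liu and Zhao, 2010) to sensing errors (Liu, Weber and Zhang, 2021; Niño-Mora, 2026) and larger hidden state spaces (Liu and Jia, 2026).

The usual justification is asymptotic. One fixes a finite-state arm and lets $M$ and $N$ grow in proportion (Weber and Weiss, 1990). Liu, Weber and Zhang (2021) point out the lack of a performance guarantee for finite systems with imperfect observations, and they propose extending the index approach to higher-dimensional states. Niño-Mora (2026) finds substantial numerical gaps to the relaxed bound in their model. These observations raise a basic question: for which $M$ and $N$ can decoupling be trusted?

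In this paper, we answer the question for the long-run average reward. For arbitrary heterogeneous arms with $K$ hidden states, we construct a policy within $O(\sqrt{KM\ln(KN)})$ of the relaxed bound. We then show that the dependence on $M$ and $N$ is sharp already with 160 states. The cause is information that is useful only if a long sequence of observations is made without a single omission. The relaxation can follow many such sequences at once, whereas a real player must abandon some whenever too many need attention together. With enough arms this destroys almost the whole relaxed value, and it can make the Whittle index policy arbitrarily poor. We also prove a bound $O(\sqrt{M\ln(2M)})$, independent of $N$, for perfectly observed arms and for the positively correlated two-state model with any observation errors.

Earlier quantitative bounds of order $\sqrt N$ have constants that depend on the horizon (Brown and Smith, 2020), on a synchronization time (Hong, Xie, Chen and Wang, 2023), or on a mixing time (Zhang, Hong and Wang, 2025). The closest earlier uniform guarantee is that of Guha, Munagala and Shi (2010). They come within a factor arbitrarily close to two of the relaxation for perfectly observed, positively correlated two-state arms. Our results show that no constant factor is possible for hidden Markov arms with a bounded number of states.

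The idea of following independently simulated single-arm controllers is taken from Hong et al. (2023). Our short-memory lemma has an analogue for prediction, where every signal is seen, in Sharan, Kakade, Liang and Valiant (2018). Its proof uses the resolvent method of Kipnis and Varadhan (1986) and a covering argument familiar from the ergodic theorem (Katznelson and Weiss, 1982).

Section 2 gives the model and the main theorem, and treats the arms for which $N$ is irrelevant. Section 3 constructs the policy for general arms. Section 4 proves the lower bounds. Section 5 concludes.

## 2 Main Results

### 2.1 System Model and Belief Vector

Arm $n$ is an irreducible Markov chain $X_n(t)$ with at most $K$ states and transition matrix $P_n$. It starts from its stationary law $\pi_n$. In every slot it emits a signal $Y_n(t)$ from a finite alphabet. Given the chain, the signals are independent, and the law of $Y_n(t)$ depends only on $X_n(t)$. Arms are independent and are unaffected by the player.

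In each slot the player observes at most $M<N$ arms. Observing an arm reveals its signal and earns a reward in $[0,1]$ that is a function of that signal. Requiring exactly $M$ observations makes no difference, because additional signals can be ignored. The *belief* about an arm is the conditional law of its current state given past observations. Let $\mathrm{OPT}$ be the supremum, over all policies, of the upper limit of expected reward per slot.

The arms of Liu, Weber and Zhang (2021) have $K=2$, and their signal is the acknowledgement. *Perfect observation* means $Y_n(t)=X_n(t)$.

### 2.2 Arm Decoupling and the Relaxation Gap

Charge a price $m\in[0,1]$ for each observation. Up to an additive constant, this is Whittle's subsidy for passivity. Let $v_{n,T}(m)$ be the largest expected net reward from arm $n$ alone in $T$ slots, starting with belief $\pi_n$. A controller can forget its past and restart, so $v_{n,T}$ is superadditive in $T$. Hence
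$$g_n(m)=\lim_{T\to\infty}v_{n,T}(m)/T$$
exists. The convergence is uniform in $m$, since these functions are 1-Lipschitz. The value of Whittle's relaxation is
$$U=\min_{0\le m\le1}\Big\{mM+\sum_{n=1}^Ng_n(m)\Big\},\qquad \mathrm{OPT}\le U\le M. \tag{1}$$

Let $G_K(N,M)$ be the supremum of $U-\mathrm{OPT}$ over all systems with the given $K,N,M$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 1.** *Fix $K\ge160$. For all sufficiently large $M$ and all $N\ge M^{112}$,*
$$c\min\{M,\sqrt{M\ln N}\}\le G_K(N,M)\le C_K\min\{M,\sqrt{M\ln N}\},$$
*where $C_K$ depends only on $K$. Along any sequence with $N>M\to\infty$, we have $G_K(N,M)=o(M)$ if and only if $\ln N=o(M)$.*

Both assertions follow from Theorems 3 and 5 below. Our policies begin with a schedule that leaves some capacity unused. We call an observation planned by a single-arm controller a *request*.

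**Lemma 1.** *Let $0<s<M$. Suppose that the lengths $T_n$ satisfy*
$$\sum_n\big(g_n(m)-v_{n,T_n}(m)/T_n\big)\le e_0\qquad\text{for all }m\in[0,1].$$
*There are independent single-arm controllers, the $n$th of which clears its memory every $T_n$ slots, with total average reward at least $U-s-e_0$. Their number $S_t$ of requests in slot $t$ satisfies*
$$\Pr(S_t\ge M+j)\le e^{-s^2/(2M)}(1-s/M)^j,\qquad j\ge0. \tag{2}$$

*Proof.* Consider the pairs $(\rho_n,r_n)$ of expected observations and reward per slot attained by randomized $T_n$-slot policies. They form a polytope containing $(0,0)$. By linear programming duality, the maximum of $\sum r_n$ subject to $\sum\rho_n\le M-s$ is
$$\min_{0\le m\le1}\Big\{m(M-s)+\sum_nv_{n,T_n}(m)/T_n\Big\}\ge U-s-e_0.$$
Prices above one can be omitted because they give zero net value.

Controller $n$ first idles for a uniformly random number of slots in $\{0,\dots,T_n-1\}$. It then repeats its maximizing policy in consecutive blocks. By stationarity, it requests in any given slot with probability at most $\rho_n$. The Chernoff bound with parameter $\ln(M/(M-s))$ gives
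$$\Pr(S_t\ge M+j)\le e^s(1-s/M)^{M+j},$$
which implies (2). ∎

### 2.3 Arms Whose Observations Can Be Postponed

Call an arm *postponable* if, for every law of $X(0)$ and every $d\ge0$, there is a randomized function $\widetilde Y$ of $Y(d)$ such that $(\widetilde Y,X(d))$ has the same law as $(Y(0),X(d))$. A late observation can then stand in for an earlier one.

**Lemma 2.** *Every perfectly observed arm is postponable. So is every two-state arm with $p_{11}\ge p_{01}$, whatever its signal laws.*

*Proof.* Under perfect observation, sample $\widetilde Y$ from the conditional law of $Y(0)$ given $X(d)$.

For two states, let $O_0,O_1$ be the signal laws. Given $X(d)=i$, the signal $Y(0)$ has law $Q_i=(1-\alpha_i)O_0+\alpha_iO_1$, where $\alpha_i=\Pr(X(0)=1\mid X(d)=i)$. Nonnegative correlation gives $\alpha_0\le\alpha_1$. The case of deterministic $X(d)$ is trivial.

Blackwell's (1953) theorem for dichotomies states that a randomized map takes $(O_0,O_1)$ to $(Q_0,Q_1)$ if and only if every pair $(Q_0\varphi,Q_1\varphi)$ with $0\le\varphi\le1$ belongs to
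$$\mathcal R=\{(O_0\psi,O_1\psi):0\le\psi\le1\}.$$
The set $\mathcal R$ is convex and contains the diagonal of the unit square. Put $(a,b)=(O_0\varphi,O_1\varphi)$. Since $\alpha_0\le\alpha_1$, the pair $(Q_0\varphi,Q_1\varphi)$ lies in the triangle with vertices $(a,a),(a,b),(b,b)$. This triangle is contained in $\mathcal R$. ∎

**Theorem 2.** *If all arms are postponable, then $U-\mathrm{OPT}\le2+\sqrt{6M\ln(2M)}$ for every $N$ and $K$.*

*Proof.* Put $s=\sqrt{6M\ln(2M)}$. We may assume $s<M$. Take the controllers of Lemma 1 with $e_0=1$, and stamp each request with its planned slot. An arm is *pending* in slot $t$ if its first unanswered request has stamp at most $t$.

The player observes all pending arms, or the first $M$ of them if there are more. In the latter case the slot is *overloaded*. A request served with delay $d$ is answered by $\widetilde Y$. The initial law used to construct $\widetilde Y$ is the belief at the stamped time, computed as if all earlier answers had been obtained on time. The actual signal is then discarded.

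Compare this system with a reference system in which the controllers run independently without delay, and their requests and answers are passed through the same queue. By induction on $t$, postponability gives two facts. The answers and service decisions have the same joint law in both systems. Given these data, the current hidden states are independent and have the same laws in both systems.

We may therefore compute the player's expected reward in the reference system. There, every arm that requests in slot $t$ is pending in slot $t$. Planned reward is consequently lost only in overloaded slots, and the loss is at most $S_t$.

The number of unanswered requests does not increase in a slot that is not overloaded. In an overloaded slot it changes by $S_t-M$. As this number is nonnegative, the number of overloaded slots with $S_t<M$ is at most $\sum_t(S_t-M)^+$. By (2),
$$\Pr(S_t\ge M)\le(2M)^{-3},\qquad \mathbb E(S_t-M)^+\le M(2M)^{-3}.$$
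The expected loss per slot is thus at most $(M(1+M)+M)(2M)^{-3}\le1$. ∎

## 3 The Restart Policy

For a general arm, a missed observation may be irreplaceable. We show that the controller can nevertheless afford to discard its memory at intervals that are bounded independently of the mixing time.

### 3.1 Approximation by Short-Memory Controllers

We consider one arm and drop its subscript. The first lemma finds a time scale on which the chain averages within certain classes of states but rarely moves between them.

**Lemma 3.** *For $0<\epsilon<1$, there are $\theta\in[\epsilon^K,1]$ and a partition of the states into classes with the following properties.*

*(i) The probability that $X(0)$ and $X(1)$ lie in different classes is at most $K^2\theta\epsilon$.*

*(ii) If $f$ is supported on one class, $|f|\le1$ and $\pi f=0$, then for every $L\ge1$,*
$$\mathbb E\Big(\sum_{t<L}f(X(t))\Big)^2\le40KL/\theta.$$

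*Proof.* Join $i$ and $j$ if $\max\{\pi_iP_{ij},\pi_jP_{ji}\}\ge\theta$. As $\theta$ decreases, the components of this graph merge at most $K-1$ times. For some $\theta\in\{1,\epsilon,\dots,\epsilon^{K-1}\}$, the components at $\theta$ and at $\theta\epsilon$ therefore agree. Take these components as the classes. This proves (i).

For (ii), solve $(L^{-1}I+I-P)u=f$. With norms and inner products in $L^2(\pi)$, put
$$\mathcal E=\tfrac12\sum_{i,j}\pi_iP_{ij}(u_i-u_j)^2,\qquad Q=\langle u,f\rangle=L^{-1}\|u\|^2+\mathcal E.$$
The assumptions on $f$ bound $Q$ by the oscillation of $u$ on the class. Cauchy–Schwarz along a path in the graph bounds that oscillation by $\sqrt{2K\mathcal E/\theta}$. Hence $Q\le2K/\theta$. Now
$$\sum_{t<L}f(X(t))=\frac1L\sum_{t<L}u(X(t))+u(X(0))-u(X(L))+\sum_{t<L}\big[u(X(t+1))-Pu(X(t))\big].$$
The last sum is a martingale whose increments have variance at most $2\mathcal E$. The whole expression has $L^2$ norm at most $3\|u\|+\sqrt{2L\mathcal E}\le(3+\sqrt2)\sqrt{LQ}$, which proves (ii). ∎

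**Lemma 4.** *Let $1/\delta\ge2$ be an integer. There is $T\le(K/\delta)^{CK}$, depending only on $P$ and $\delta$, such that*
$$v_T(m)/T\ge g(m)-C\delta\qquad\text{for all }m\in[0,1].$$

*Proof.* The short-memory policy will guess the memory of a good long-run controller and keep the guess while it earns enough. Set
$$\eta=\frac{\delta^2}{2K},\qquad p_0=\frac{\eta^2}{8K},\qquad F=\lceil(p_0\delta)^{-2}\rceil,\qquad A=5F/\delta.$$
Apply Lemma 3 with a value of $\epsilon$ chosen below, and put
$$r=2\lceil1/(\theta\sqrt\epsilon)\rceil,\qquad L=rF/\delta,\qquad T=L/\delta.$$

*Step 1: typical paths.* Let $\mathcal C$ be the class of $X(0)$. Let $\mathcal G$ be the event that both of the following hold during $[0,T+2r)$:

- The chain stays in $\mathcal C$.
- Every interval of $r$ slots contains at least $\eta r/4$ visits to each $i\in\mathcal C$ with $\pi_i\ge\eta$.

Every such interval contains an aligned block of length $r/2$. For a state $i$ in a class $\mathcal D$, apply Chebyshev's inequality and Lemma 3(ii) to $f=\mathbf1_{\{i\}}-\pi(i\mid\mathcal D)\mathbf1_{\mathcal D}$ on each aligned block. Together with Lemma 3(i), this gives
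$$\Pr(\mathcal G^c)\le C\,(T/r)K^2\eta^{-2}\sqrt\epsilon.$$
The ratio $T/r=F/\delta^2$ is polynomial in $K/\delta$. We can therefore take $\epsilon=(\delta/K)^C$ so that $\Pr(\mathcal G^c)\le\delta/A$. This choice also gives the stated bound on $T$.

*Step 2: attainable levels.* Fix $m$. Repeat an optimal policy of sufficiently long horizon, with a uniformly random phase. This gives a stationary process $(X(t),\xi_t,z_t)$, where $\xi_t$ is the controller's memory, $z_t\in[-1,1]$ is its net reward, and $\mathbb Ez_0\ge g(m)-\delta$. Given $X(t)$, the memory $\xi_t$ is independent of the signals from slot $t$ onward.

For $\gamma\in\{\delta,2\delta,\dots,1\}$, call $t$ *$\gamma$-good* if
$$\sum_{u=t}^{t+j-1}(z_u-\gamma)\ge0\qquad(1\le j\le L).$$
Call $(i,\gamma)$ *feasible* if $\Pr(X(0)=i,\ 0\text{ is }\gamma\text{-good})\ge\eta$. Let $\gamma_{\mathcal C}$ be the largest level feasible for some state $i_{\mathcal C}\in\mathcal C$, or zero if there is none. We claim that
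$$\mathbb E\gamma_{\mathcal C}\ge g(m)-5\delta. \tag{3}$$

Suppose $\mathcal G$ occurs and $\gamma=\gamma_{\mathcal C}+\delta\le1$. Partition $[0,T)$ from left to right. At a $\gamma$-good time, cut off one slot. At any other time, cut off at most $L$ slots with average net reward below $\gamma$. Stop when fewer than $L$ slots remain. This gives
$$\sum_{t<T}z_t\le\gamma T+L+\#\{t<T:t\text{ is }\gamma\text{-good}\}.$$
Each time counted on the right has $(X(t),\gamma)$ infeasible. Summing over states and levels bounds the expected count by $TK\eta/\delta\le\delta T$. On $\mathcal G^c$, and when $\gamma_{\mathcal C}=1$, use $z_t\le1$. Taking expectations proves (3).

*Step 3: the policy.* Start with level $\gamma=1$ and make successive *attempts*. An attempt has three parts.

1. Idle for a uniformly random number of slots in $\{r,\dots,2r-1\}$.
2. Choose a state $i$ uniformly, and sample $\xi$ from the law of $\xi_0$ given $X(0)=i$.
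3. Run the long-run controller from memory $\xi$ on the actual arm. Stop with *failure* when the running sum of net reward minus $\gamma$ per slot becomes negative. Otherwise stop with *success* after $L$ slots.

After $F$ consecutive failures at one level, lower the level by $\delta$. At level zero, remain idle.

There are at most $1/\delta$ successes and $1/\delta$ reductions of the level, so at most $A$ attempts begin before time $T$. Each attempt, including an unfinished one, earns at least its level times its duration, less $3r$. The total net reward is therefore at least
$$\gamma_{\mathrm{final}}T-3rA=(\gamma_{\mathrm{final}}-15\delta)T. \tag{4}$$

*Step 4: the level rarely falls too far.* Suppose $\gamma_{\mathcal C}>0$. Call an attempt beginning at $t$ *favourable* if, given the full past including hidden states, the interval $[t+r,t+2r)$ has probability at least $1/2$ of containing at least $\eta r/4$ visits to $i_{\mathcal C}$. Feasibility implies $\pi_{i_{\mathcal C}}\ge\eta$. Hence the $j$th attempt begins before $T$ and is unfavourable with probability at most $2\Pr(\mathcal G^c)$.

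In a favourable attempt, the hidden state at the start of the run is $i_{\mathcal C}$ with probability at least $\eta/8$. This state is guessed with probability at least $1/K$. When both events occur, the run has the law of the stationary controller conditioned on $X(0)=i_{\mathcal C}$. At level $\gamma_{\mathcal C}$ it then succeeds with probability at least $\eta$.

A favourable attempt at that level thus succeeds with conditional probability at least $p_0$. It follows that
$$\Pr(\gamma_{\mathrm{final}}<\gamma_{\mathcal C})\le2A\Pr(\mathcal G^c)+Ae^{-p_0F}\le12\delta.$$
Combining this with (3) and (4) completes the proof. ∎

### 3.2 Algorithm

**Algorithm 1 (Restart Policy).**

1. Obtain $T_n$ from Lemma 4 with $\delta=1/N$. Set $\tau=\max_nT_n$ and $s=\sqrt{2M\ln(N\tau)}$.
2. If $s\ge M$, use any policy. Otherwise construct the controllers of Lemma 1.
3. In each slot, collect the requests of the controllers that are not suspended.
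4. If there are at most $M$ requests, serve them all. Otherwise serve $M$ of them, and suspend each unserved controller until its next block begins.

**Theorem 3.** *For all $K\ge1$ and $1\le M<N$, Algorithm 1 earns an average reward of at least $U-C\sqrt{KM\ln(KN)}$.*

*Proof.* Lemma 4 gives $s\le C\sqrt{KM\ln(KN)}$, so the case $s\ge M$ is immediate. Otherwise Lemma 1 applies with $e_0=C$.

Run its controllers without a capacity limit, using the same signals and random choices as the algorithm. Memories are cleared at block boundaries, so every actual request is also a request in this unrestricted run. The two runs differ on an arm in slot $t$ only if $S_u>M$ in one of the last $\tau$ slots. By (2), this has probability at most $\tau e^{-s^2/(2M)}=1/N$. The expected loss over all arms is at most one per slot. The average reward is therefore at least $U-s-C-1$. ∎

For fixed $K$, the controllers can be computed in polynomial time with an additional loss $O(1)$. A $t$-slot policy is summarized by two vectors in $[0,t]^K$, which give its expected reward and observation count from each initial state. These vectors depend affinely on those of its continuation policies.

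If there are $J$ signals, use backward induction, adding one signal at a time and retaining one policy per cell of a grid of mesh $1/(NJ\tau)$. There are $O(NJ\tau^2)^{2K}$ cells, and the accumulated error is $O(1/N)$ per arm. The linear program in Lemma 1 is then solved over the retained policies.

## 4 Lower Bounds for Homogeneous Systems

We construct an arm that occasionally offers a long period of reward. Such periods are too rare to find by blind probing. Each is announced beforehand, but the announcement is encrypted by the parity of many signals. Those signals arrive in irregular bursts, and missing one of them makes the announcement useless. Each reward period in turn encrypts a bit that tells whether the next announcements are worth following.

### 4.1 The Arm and Its Relaxed Value

Fix positive integers $D,R$, and let $x$ be a sufficiently large integer. In this section, constants in $O(\cdot)$ depend only on $D$ and $R$. Put
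$$\Gamma=x^{22},\qquad k=x^4,\qquad H=2Dk\Gamma.$$

The arm has a clock whose phases have independent geometric durations. A *cycle* consists of an alert, two rounds, a wait, a prelude and a window, in that order. A *round* repeats the sequence gap, lead, burst, and ends after each burst with probability $x^{-2}$. Thus each burst slot ends its round with probability $1/\Gamma$. The two rounds together form a *search*.

The state also contains four bits.

- The *flip* $f$ is a fresh fair bit in every slot.
- The *luck* $\ell$ is drawn afresh when a search begins, with $\Pr(\ell=1)=1/k$.
- The *parity* $p$ is set equal to $\ell$ when a search begins. After each burst slot it becomes $p\oplus f$.
- The *mode* $\sigma$ changes only at the end of a cycle with $\ell=1$, which we call *lucky*.

The prelude and window are *lit* if $\ell=\sigma=1$. After each lit window slot, $p$ becomes $p\oplus f$. At the end of a lit window, the mode is set to $p$. At the end of a lucky cycle in mode 0, the mode is set to 1.

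The durations and signals are as follows.

| Phase | Mean duration | Signal |
|---|---|---|
| alert | $x^{33}$ | (alert, $\ell$), showing the preceding cycle's luck |
| gap | $Rx^{20}$ | gap |
| lead | $x^{19}$ | lead |
| burst | $x^{20}$ | (burst, $f$) |
| wait | $x^{49}$ | (quiet, $p$) |
| prelude | $x^{25}$ | (prelude, $p$) if lit; otherwise (quiet, $p$) |
| window | $H$ | (window, $f$) if lit; otherwise (quiet, $p$) |

A lit window signal earns 1, and every other signal earns 0. There are ten clock states and four bits, so there are at most 160 states. We restrict the chain to its unique closed class, which is aperiodic.

An *epoch* consists of the cycles after one lucky cycle, up to and including the next. It has $k$ cycles on average, independently of its mode. Mode 1 is followed by either mode with equal probability, and mode 0 is followed by mode 1. Hence two thirds of all cycles have mode 1. Let $\Lambda=(1+O(1/x))x^{49}$ be the mean cycle length, and put
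$$N_0=\left\lceil\frac{3M\Lambda}{4(1+D)\Gamma}\right\rceil\le Mx^{27}. \tag{5}$$

**Lemma 5.** *With at least $N_0$ copies of this arm, $U\ge\frac{D}{1+D}M-O(M/x)$.*

*Proof.* We describe a single-arm controller. It keeps an estimate $I$ of the mode and the parity $q$ of the burst flips seen since the last alert signal. The time to its next observation depends on its latest signal:

- After (quiet, $p$), it is $x^{24}$ if $I=1$ and $p\oplus q=1$, and $x^{28}$ otherwise.
- After an alert or gap, it is $x^{12}$.
- After a lead or burst, it is 1 if $I=1$, and $x^{12}$ otherwise.
- After a prelude or window signal, it is 1.

The controller updates $I$ when (alert, 1) follows a non-alert signal. If it has received a prelude signal since the preceding alert signal, it has seen the entire window and sets $I$ to the new mode. Otherwise it sets $I=1$.

Call a cycle *regular* if its alert lasts at least $x^{28}$ slots and each of its leads lasts at least $x^{12}$ slots. A cycle is irregular with probability at most $3x^{-5}$. In a regular cycle the controller sees the alert and every lead. If $I=1$, it sees every burst flip and recovers $\ell$. It then also sees any lit prelude that lasts at least $x^{24}$ slots. A prelude is shorter than this with probability at most $1/x$.

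Suppose that successive cycles are regular and that their lit preludes are not short. A correct value of $I$ then stays correct. From any initial value, one change of epoch leaves either $I=\sigma$ or $(I,\sigma)=(1,0)$, and the next change makes $I=\sigma$. The long-run proportion of searches with an incorrect $I$ is therefore $O(kx^{-5}+1/x)=O(1/x)$.

We now count expected observations per cycle. Alerts, leads, lit preludes and slow sampling of quiet phases each contribute $O(x^{21})$. Gaps, and bursts with $I=0$, contribute $O(x^{10})$. Fast sampling of quiet phases occurs only in lucky or irregular cycles, so it contributes $O(x^{25}/k)=O(x^{21})$. The remaining observations are in bursts with $I=1$ and in lit windows.

Durations are independent of the preceding history. Per cycle, the controller therefore makes at most $\frac43(1+D)\Gamma+O(\Gamma/x)$ observations and earns at least $\frac43D\Gamma-O(\Gamma/x)$. Divide by $\Lambda$ and substitute the resulting lower bound for $g(m)$ in (1). ∎

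### 4.2 Constraints on Every Policy

Fix any number of copies and any policy. All rates below are limits of expected averages per slot, summed over arms and denoted by $\langle\cdot\rangle$. We take them along a common sequence of horizons on which the average reward tends to its upper limit $w$. Incomplete initial and final cycles and epochs do not affect these limits.

A *task* is a search or a lit window. Its *key slots* are its burst slots or its window slots, respectively. A task is *intact* while all its key slots have been observed, and is *broken* afterwards. Let $\nu_\sigma$ be the rate of searches completed intact in mode $\sigma$.

**Lemma 6.** *We have $w\le2D\Gamma\nu_1+O(M/x)$.*

*Proof.* No signal during a search depends on its luck. Cycles with intact searches therefore contribute at most $H\nu_1/k=2D\Gamma\nu_1$.

For a broken search, toggle both $\ell$ and the first unobserved burst flip. This leaves every observed signal unchanged through the end of the wait. Hence observations of waits that follow broken searches have $\ell=1$ with probability $1/k$. Those with $\ell=1$ occur at rate at most $M/k$.

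Consider a broken search with $\ell=\sigma=1$. Condition on the history up to the start of its wait, on the other arms, and on the player's random choices. This fixes the set of times at which the player would observe the arm if it kept returning (quiet, $p$).

Let $L$ be the combined duration of the prelude and window. At each of these times, the probability of being in the prelude or window, divided by the probability of still being in the wait, is at most
$$x^{-49}\sum_{j\ge1}(1-x^{-49})^{-j}\Pr(L\ge j)=O(Hx^{-49}).$$
First detections of a lit phase after a broken search thus occur at rate $O(Hx^{-49}M/k)$. Each yields expected reward at most $H$. Their total contribution is $O(H^2x^{-49}M/k)=O(M/x)$. ∎

Call an ongoing intact task *mature* once it has had $x^{21}$ key slots. Put $d=Rx^{20}$. Let $Z_t$ count the tasks that are mature at the start of slot $t$ and for which $t+d$ is a key slot. Let $u$ be the rate of observed key slots of mature tasks. The next lemma holds whether these definitions are applied to all tasks or only to searches.

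**Lemma 7.** *We have*
$$u\le\langle Z_t\rangle+O(M/x),\qquad \langle(Z_t-M)^+\rangle=O(M/x). \tag{6}$$
*Given the history and hidden states at the start of slot $t$, the variable $Z_t$ is a sum of independent Bernoulli variables. For a search, the corresponding probability lies between $c_1/R$ and $\min\{4/R,1-c_1\}$, where $c_1>0$ is absolute.*

*Proof.* Making a task mature takes $x^{21}$ observations. Tasks therefore mature at rate at most $Mx^{-21}$, and mature tasks break at no greater rate. A mature task observed in a key slot at $t+d$ is either counted by $Z_t$ or matured in between. Also, at least $(Z_t-M)^+$ mature tasks break during $[t,t+d]$. These two facts give (6).

Independence follows because the clocks are independent and uncontrolled. From any phase of a search, the probability of being in a gap at some time within $d/2$ slots is bounded below. From there, the clock stays in the gap until $t+d$ with probability at least $1/4$. This gives the upper bound $1-c_1$.

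With probability at least $c/R$, the clock instead leaves the gap between $x^{20}/2$ and $x^{20}/4$ slots before $t+d$, passes through the lead, and is still in the burst at $t+d$. This gives the lower bound.

Finally, a lead and burst together have mean duration at most $2x^{20}$. A pair already in progress covers $t+d$ with probability at most $2/R$. A gap ends in any given slot with probability at most $1/d$, so later pairs contribute at most another $2/R$. ∎

### 4.3 The Size of the Gap

**Theorem 4.** *For every $\varepsilon\in(0,1/2)$ there is $C_\varepsilon$ with the following property. For every $M\ge1$, there is an arm with at most 160 hidden states such that every system of $N\ge C_\varepsilon^M$ copies satisfies*
$$U\ge(1-\varepsilon)M,\qquad \mathrm{OPT}\le\varepsilon M.$$

*Proof.* Take $D=\lceil2/\varepsilon\rceil$ and $R=\lceil32D/\varepsilon\rceil$. Apply Lemma 7 to searches, and let $A_t$ be the number of mature searches. Splitting them into groups of $M+1$ shows that the conditional expectation of $(Z_t-M)^+$ is at least
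$$\left\lfloor\frac{A_t}{M+1}\right\rfloor(c_1/R)^{M+1}.$$
Take $x=x_\varepsilon^M$, with the integer $x_\varepsilon$ sufficiently large. Then (6) gives $\langle A_t\rangle\le2M$, and hence $u\le8M/R+O(M/x)$.

Mature searches are completed intact at rate at most $u/\Gamma$. First rounds are completed intact at rate at most $M/\Gamma$, and the second round ends within $x^{21}$ key slots with probability at most $1/x$. Thus
$$\Gamma\nu_1\le u+M/x.$$
Lemma 6 now gives $w\le16DM/R+O(M/x)\le\varepsilon M$, for any number of copies. Lemma 5 and (5) give the assertion about $U$. ∎

The proof so far has not used the encryption of the mode. Its purpose is to prevent the player from absorbing small overloads by skipping slots in reward windows.

**Theorem 5.** *For all sufficiently large $M$ and all $N\ge M^{112}$,*
$$G_{160}(N,M)\ge c\min\{M,\sqrt{M\ln N}\}.$$

*Proof.* Take $D=R=1$ and $x=\lfloor N^{1/28}\rfloor\ge M^4$. Use $N_0\le N$ copies of the arm, and let the remaining arms have zero reward. By Lemma 5, $U\ge M/2-O(1)$. Write $w=M/2-\Delta$ and $a_\sigma=2\Gamma\nu_\sigma$.

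*Step 1: a small loss requires almost all capacity to serve mature tasks.* In this step we suppress additive errors $O(M/x)=O(1)$. By (5), the rate of all mode-1 searches multiplied by $2\Gamma$ is $M/2$. The rate of lit windows multiplied by $H$ is also $M/2$.

Lemma 6 gives $a_1\ge M/2-\Delta$. Each burst slot ends its round with probability $1/\Gamma$, so observed key slots of intact searches occur at rate at least $a_0+a_1$. The capacity constraint gives $a_0+a_1+w\le M$. Hence $a_0\le2\Delta$.

Let $y$ be $H$ times the rate of broken lit windows. Toggling the first unobserved flip in such a window reverses the next mode. It changes no observed signal until after the last search of the next epoch. In the epochs that follow broken windows, the two modes therefore have equal rates of searches completed intact.

Measure rates of searches after multiplication by $2\Gamma$. The mode-1 searches in these epochs amount to $y/2$, of which at most $a_0$ are completed intact. All broken mode-1 searches together amount to $M/2-a_1$. Thus
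$$y/2-a_0\le M/2-a_1\le\Delta,$$
and so $y\le6\Delta$.

Each window slot ends its window with probability $1/H$. Observed slots of intact windows therefore occur at rate $M/2-y$. Tasks begin at rate $O(M/\Gamma)$, so their first $x^{21}$ key slots contribute only $O(M/x)$. Counting both kinds of task, we obtain
$$u\ge M-7\Delta-O(1). \tag{7}$$

*Step 2: mature tasks require spare capacity.* We use the following bound of Feller (1943), in the form given by Matoušek and Vondrák (2008, Theorem 7.3.1). If $Z$ is a sum of independent $[0,1]$-valued variables with variance $V\ge200^2$, then
$$\Pr(Z\ge\mathbb EZ+a)\ge ce^{-a^2/(3V)},\qquad 0\le a\le V/100. \tag{8}$$

Put $z=c_2\min\{M,\sqrt{M\ln x}\}$, with $c_2\le1/8$ a sufficiently small absolute constant. Write $\mathbb E_t$ for the conditional expectation in Lemma 7, and put $\mu_t=\mathbb E_tZ_t$. Let $B_t$ count all arms in a lit window. It is binomial with mean $M/2+O(1)$, so $\Pr(B_t>3M/4)\le e^{-cM}$.

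Suppose $\mu_t>M-z$ and $B_t\le3M/4$. Searches then contribute at least $M/8$ to $\mu_t$, and the conditional variance is at least $c_1M/8$. Applying (8) with $a=z+1$ gives $\mathbb E_t(Z_t-M)^+\ge cx^{-1/2}$.

In every case, $\mu_t\le M+\mathbb E_t(Z_t-M)^+$. Together these bounds imply
$$\mu_t\le M-z+(1+Cz\sqrt x)\,\mathbb E_t(Z_t-M)^++z\mathbf1_{\{B_t>3M/4\}}.$$
Average this inequality, and use (6) and $x\ge M^4$. The result is $u\le M-z+O(1)$. By (7), $\Delta\ge z/7-O(1)$, which proves the theorem. ∎

We finally apply Theorem 4 to the index policy. For discount factor $\beta$, let $W_\beta(\omega)$ be the infimum of the subsidies at which passivity is optimal at belief $\omega$. This is the defining formula for the Whittle index in Liu, Weber and Zhang (2021). It is meaningful without indexability, which we do not claim for our arm. The index policy observes the $M$ arms with the largest values of $W_\beta$.

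**Corollary 1.** *Fix $M\ge1$ and $\varepsilon\in(0,1/2)$. For every $\beta$ sufficiently close to one, there is a system whose arms have at most 160 hidden states in which $\mathrm{OPT}\ge(1-2\varepsilon)M$, while the index policy earns average reward at most $\varepsilon M$.*

*Proof.* Take many copies of the arm in Theorem 4. Add $M$ constant arms with reward, and hence index, $1-2\varepsilon$. These give the lower bound on $\mathrm{OPT}$.

Put $m_0=1-3\varepsilon/2$. Theorem 4 and (1) imply $g(m_0)>0$ for the nonconstant arm. For $\beta$ close to one, its optimal discounted net value $V_{\beta,m}(\pi)$ is therefore positive for every $m\in[0,m_0]$. Passivity leaves $\pi$ unchanged and has value $\beta V_{\beta,m}(\pi)$, so it is strictly suboptimal there.

By continuity and compactness, this remains true in one neighbourhood of $\pi$ for all $m\in[0,m_0]$. At negative prices, observing is always strictly better. Hence $W_\beta\ge m_0$ throughout that neighbourhood.

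The chain is aperiodic. There is thus an integer $L$ such that an arm left unobserved for $L$ slots has its belief in that neighbourhood. With at least $M(L+1)$ copies, at least $M$ of them have index above $1-2\varepsilon$ in every slot. The index policy never selects a constant arm, and Theorem 4 bounds its reward. ∎

## 5 Conclusion and Future Work

For hidden Markov arms with any fixed number $K\ge160$ of states, Whittle's relaxation is uniformly asymptotically exact precisely when the observation budget grows faster than the logarithm of the number of arms. In that regime, single-arm controllers with periodic restarts attain the relaxed value up to $o(M)$, however slowly the arms mix. With sufficiently many arms, both the relaxed bound and the index policy can fail almost completely. Theorem 2 shows that the dependence on $N$ requires imperfect observations, and that it does not arise for positively correlated two-state channels.

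The numbers 160 and 112 have not been optimized. We have not determined the smallest state space on which the relaxation can collapse, or the best dependence of the gap on $K$. Our construction uses several signal values, and we do not know whether binary acknowledgements with a fixed positive error probability can produce the same effect. Finally, the guarantees in Theorems 2 and 3 concern policies built from the relaxation, and do not bound the loss of the index policy itself on two-state arms.
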